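\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\MM}{\mathfrak{B}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\cost}{\operatorname{cost}}

\title{Optimal Truthful Min--Max Regression without Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In strategic regression, each training example is supplied by an agent who wants a small absolute error on her own example and may lie to obtain it. The known general truthful learners without payments need a convex hypothesis class and features that cannot be misreported. We remove both assumptions. For every class that has a free intercept and in which best fits exist, we give a mechanism that is truthful in expectation and whose maximum error is always at most twice the optimum. This covers sparse linear models, regression trees and bounded-weight neural networks. The mechanism uses one min--max fit and one random bit. The constant $2$ is optimal: even for linear regression with $d$ public features, no truthful mechanism has ratio below $2-1/(\lfloor d/2\rfloor+2)$. When features can be misreported, we also determine the optimal ratio for every symmetric norm of the residuals, up to a universal constant. With $n\ge3$ agents it is $\Theta(n^{1/p})$ for the $\ell_p$ norm and exactly $n/2$ for the absolute loss.
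\end{abstract}

\section{Introduction}\label{sec1}

Training data often come from parties who are affected by the fitted model. A learner is called \emph{truthful}, or strategyproof, if no such party can improve her own prediction by misreporting. For constant predictors the subject goes back to the generalized medians of Moulin \cite{moulin}. Perote and Perote-Pe\~na \cite{perote} studied regression lines. Dekel, Fischer and Procaccia \cite{dekel} obtained the first result for general classes. If $n$ agents each hold one example $(x_i,y_i)$, the features $x_i$ are public, and the class $\F$ is convex, then the rule
\begin{equation}\label{eq:lad}
\hat f\in\operatorname*{arg\,min}_{f\in\F}\ \sum_{i=1}^n w_i\,|y_i-f(x_i)|
\end{equation}
with $w_i=1$ and suitable tie-breaking is truthful, even against coalitions. Chen, Podimata, Procaccia and Shah \cite{chen} allowed fixed weights and convex regularizers, and studied the ratio between the squared error of a truthful mechanism and that of least squares. Recently, Huang, Pan, Mitzenmacher, Tambe and Chen \cite{huang} took $w_i$ to be the square roots of the leverage scores. They obtained the squared-error ratio $k+1$ on convex classes of affine dimension $k$. They also showed that, for unrestricted linear regression, this is optimal even among mixtures of deterministic truthful mechanisms.

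If agents minimize their expected absolute error, randomization can do better. For constant predictors and the maximum error, Procaccia and Tennenholtz \cite{pt} showed that the lottery
\begin{equation}\label{eq:lrm}
\tfrac14\,\delta_{\min_i y_i}+\tfrac12\,\delta_{(\min_i y_i+\max_i y_i)/2}+\tfrac14\,\delta_{\max_i y_i}
\end{equation}
is truthful and has the optimal ratio $3/2$. Feldman and Wilf \cite{fw} obtained the same constant for the squared error, and Feigenbaum, Sethuraman and Ye \cite{fsy} considered $\ell_p$ norms. Non-convex classes have been handled in special settings, such as binary classification \cite{meir} and finite sets of constants \cite{ffg}.

Sparse models, trees and neural networks are not convex, and an agent who can falsify a label can often falsify a feature too. The results above therefore leave a basic question open.
\begin{quote}
\emph{Is truthful regression with a bounded approximation ratio possible without convexity and without trusted features? If so, what is the best ratio?}
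\end{quote}
We know of no earlier finite bound in this generality. For the maximum error, we know of no earlier bound independent of both $n$ and the dimension, even for linear regression with public features. Comparison of norms gives $n$ for the mechanism of \cite{dekel} and $\sqrt{n(k+1)}$ for the deterministic mechanism of \cite{huang}.

In this paper we answer the question for classes with a free intercept. Let $\hat f$ minimize the maximum error on the reported data, and let $R$ be that error. Our mechanism is
\begin{equation}\label{eq:intro}
\tfrac12\,\delta_{\hat f-R}+\tfrac12\,\delta_{\hat f+R}.
\end{equation}
For constant predictors, these are the two outer points of \eqref{eq:lrm}. The new observation is that \eqref{eq:intro} gives every agent the same expected error, equal to the objective that the learner minimizes. A profitable lie would then yield a better-than-optimal fit to the true data. This argument uses nothing about the geometry of the class. We prove that, for arbitrary classes and reports, no truthful mechanism improves on \eqref{eq:intro} in the worst case for the maximum error or the absolute loss. For any other symmetric norm, none improves on it by more than a universal constant.

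Section~\ref{sec2} gives the model and three elementary lemmas. Section~\ref{sec3} proves truthfulness, the ratio $2$ and its optimality. Section~\ref{sec4} treats symmetric norms and shows that the intercept is needed. Sections~\ref{sec5} and~\ref{sec6} contain examples, and Section~\ref{sec7} states what remains open.

\section{Preliminaries}\label{sec2}

Let $\X$ be a set and let $\F$ be a nonempty class of functions $\X\to\R$. An \emph{example} is a pair $(x,y)\in\X\times\R$. We write $S\cup T$ for the concatenation of two finite lists of examples, and put
\[
\err(f,S):=\max_{(x,y)\in S}|y-f(x)|,\qquad R(S):=\inf_{f\in\F}\err(f,S).
\]
The maximum over an empty list is $0$. The standard basis vectors are $e_1,e_2,\dots$, and $t^{\pm}:=\max\{\pm t,0\}$.

\begin{definition}\label{def:adm}
The class $\F$ is \emph{admissible} if
\begin{enumerate}
\item[(i)] $f+c\in\F$ for all $f\in\F$ and $c\in\R$;
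\item[(ii)] the infimum defining $R(S)$ is attained for every finite list $S$.
\end{enumerate}
\end{definition}

Condition (ii) holds whenever every \emph{trace} $\{(f(x_1),\dots,f(x_n)):f\in\F\}$ is closed in $\R^n$.

\subsection{Truthful Mechanisms}

There are $n$ agents, and agent $i$ holds the example $(x_i,y_i)$. A \emph{mechanism} $M$ maps the list $S$ of reported examples to a random function $M(S)\in\F$. There are no payments. The cost of an agent whose true example is $(x,y)$ is
\[
\cost_M(x,y;S):=\E\,|y-M(S)(x)|.
\]

\begin{definition}
The mechanism $M$ is \emph{fully truthful} if
\[
\cost_M(x_i,y_i;S)\le\cost_M(x_i,y_i;S')
\]
for every list $S=((x_j,y_j))_{j\le n}$, every $i$, and every list $S'$ that differs from $S$ only in the $i$th example. It is \emph{label-truthful} if this holds whenever $S'$ differs from $S$ only in the $i$th label.
\end{definition}

Label-truthfulness corresponds to public features, as in \cite{dekel,chen}. It is the weaker requirement, so lower bounds for it also apply to fully truthful mechanisms.

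\subsection{Symmetric Norms}

A norm on $\R^n$ is \emph{symmetric} if it is invariant under permutations and sign changes of the coordinates. We normalize it by $\|e_1\|=1$. Its \emph{fundamental function} is
\[
\varphi(k):=\|e_1+\dots+e_k\|,\qquad 1\le k\le n.
\]

\begin{definition}
For $S=((x_i,y_i))_{i\le n}$, write $r(f,S):=(y_i-f(x_i))_{i\le n}$. A mechanism $M$ has \emph{ratio} $\alpha$ in the norm $\|\cdot\|$ if
\[
\E\,\|r(M(S),S)\|\le\alpha\,\inf_{f\in\F}\|r(f,S)\|\qquad\text{for every }S.
\]
\end{definition}

\subsubsection*{Example 1}
For the $\ell_p$ norm, $\varphi(k)=k^{1/p}$. The case $p=1$ is the absolute loss. The case $p=\infty$ is the maximum error, for which $\varphi\equiv1$.

\subsubsection*{Example 2}
Let $\eta:[0,\infty)\to[0,\infty)$ be convex and strictly increasing, with $\eta(0)=0$ and $\eta(1)=1$. The Orlicz (Luxemburg) norm
\[
\|z\|_\eta:=\inf\Big\{t>0:\sum_i\eta(|z_i|/t)\le1\Big\}
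\]
has $\varphi(k)=1/\eta^{-1}(1/k)$, which tends to infinity with $k$.

\begin{lemma}[see {\cite[Chapter IV]{bhatia}}]\label{lm:norm}
A symmetric norm is nondecreasing in the absolute value of each coordinate. In particular, $\|z\|_\infty\le\|z\|\le\varphi(n)\|z\|_\infty$.
\end{lemma}

\subsection{Two Averaging Identities}

\begin{lemma}\label{lm:max}
For $t\in\R$ and $\rho\ge0$, we have $\frac12|t-\rho|+\frac12|t+\rho|=\max\{\rho,|t|\}$.
\end{lemma}

\begin{proof}
If $|t|\le\rho$, the two absolute values are $\rho-t$ and $\rho+t$. Otherwise they are $|t|-\rho$ and $|t|+\rho$, in some order.
\end{proof}

For $s\in\Z$, let $L_s:=\{y\in\Z^N:\sum_i y_i=s\}$.

\begin{lemma}\label{lm:mean}
There are positive linear functionals $\langle\cdot\rangle_s$ on the bounded functions on $L_s$, with $\langle1\rangle_s=1$, such that
\[
\langle g(\cdot-e_i)\rangle_s=\langle g\rangle_{s-1}
\]
for every $s$, every $i\le N$ and every bounded function $g$ on $L_{s-1}$.
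\end{lemma}

\begin{proof}
Every abelian group has an invariant mean, that is, a positive, normalized, translation-invariant linear functional on its bounded functions (see \cite{day}). Take one on $L_0$, and let $\langle g\rangle_s$ be the mean of $z\mapsto g(z+se_1)$. The identity follows from
\[
z+se_1-e_i=(z+e_1-e_i)+(s-1)e_1,\qquad e_1-e_i\in L_0.\qedhere
\]
\end{proof}

\section{Results for the maximum error}\label{sec3}

In this section we define the mechanism, prove its incentive properties, and show that its ratio is optimal.

Let $\F$ be admissible. For each finite list $S$, fix any $f_S\in\F$ with $\err(f_S,S)=R(S)$. The \emph{band mechanism} is
\begin{equation}\label{eq:band}
\MM(S):=f_S+\xi\,R(S),\qquad \xi\text{ uniform on }\{-1,1\}.
\end{equation}
It returns one of the two edges of a narrowest band that contains the data. By Definition~\ref{def:adm}(i), both edges belong to $\F$.

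\begin{lemma}\label{lm:prop}
For every finite list $S$, the following properties hold.
\begin{enumerate}
\item[(a)] $\err(\MM(S),S)\le2R(S)$ for both values of $\xi$.
\item[(b)] $\cost_\MM(x,y;S)=\max\{R(S),|y-f_S(x)|\}$ for every example $(x,y)$.
\item[(c)] $\cost_\MM(x,y;S)=R(S)$ for every $(x,y)\in S$.
\item[(d)] If $S$ is nonempty, $g\in\F$ and $r=r(g,S)$, then $2R(S)\le\max_i r_i-\min_i r_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is the triangle inequality. Part (b) is Lemma~\ref{lm:max}, and (c) follows from (b). For (d), add the constant $(\max_i r_i+\min_i r_i)/2$ to $g$. The resulting function belongs to $\F$ and has maximum error $(\max_i r_i-\min_i r_i)/2$.
\end{proof}

\subsection{Truthfulness and Approximation}

In the next theorem, $T$ is the true data of a coalition, $T'$ is what it reports, and $O$ is what the other agents report. The lists $T$ and $T'$ may have different lengths, so the coalition may also hide or invent examples. The examples may be passed to the mechanism in any order.

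\begin{theorem}\label{thm:main}
Let $\F$ be admissible, and let $T,T',O$ be finite lists with $T$ nonempty. Then some $(x,y)\in T$ satisfies
\[
\cost_\MM(x,y;T'\cup O)\ \ge\ \cost_\MM(x,y;T\cup O).
\]
Thus $\MM$ is fully truthful, and no coalition has a deviation that strictly benefits all its members. For both values of its random bit, the maximum error of $\MM$ is at most twice the optimum.
\end{theorem}

\begin{proof}
Put $S=T\cup O$ and $S'=T'\cup O$. Since $O$ is part of $S'$, we have $R(S')\ge\err(f_{S'},O)$. By Lemma~\ref{lm:prop}(b),
\begin{align*}
\max_{(x,y)\in T}\cost_\MM(x,y;S')
&=\max\{R(S'),\ \err(f_{S'},T)\}\\
&\ge\max\{\err(f_{S'},O),\ \err(f_{S'},T)\}\\
&=\err(f_{S'},S)\ \ge\ R(S).
\end{align*}
By Lemma~\ref{lm:prop}(c), every example of $T$ has cost exactly $R(S)$ when $S$ is reported. This proves the inequality. Full truthfulness is the case in which $T$ and $T'$ each contain one example. The last assertion is Lemma~\ref{lm:prop}(a).
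\end{proof}

\subsection{Inexact Training}

Exact minimization over a non-convex class may be intractable. The next result applies to any training algorithm and does not need condition (ii). It says that a lie is profitable only if it leads the algorithm to a better fit of the \emph{true} data. Nisan and Ronen \cite{nr} made the analogous observation for VCG mechanisms with payments.

\begin{theorem}\label{thm:approx}
Let $\F$ be closed under adding constants, and let $S\mapsto g_S\in\F$ be any map. Define $M(S):=g_S+\xi\,\err(g_S,S)$, with $\xi$ as in \eqref{eq:band}. If $S'$ is obtained from $S$ by replacing the example $(x,y)$ with any finite list, then
\[
\cost_M(x,y;S)-\cost_M(x,y;S')\ \le\ \err(g_S,S)-\err(g_{S'},S)\ \le\ \err(g_S,S)-R(S).
\]
Moreover, $\err(M(S),S)\le2\err(g_S,S)$.
\end{theorem}

\begin{proof}
Lemma~\ref{lm:max} gives $\cost_M(x,y;S)=\err(g_S,S)$ and
\[
\cost_M(x,y;S')=\max\{\err(g_{S'},S'),\,|y-g_{S'}(x)|\}\ge\err(g_{S'},S)\ge R(S).
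\]
The last assertion is the triangle inequality.
\end{proof}

\subsection{Optimality of the Constant}

We now show that the factor $2$ cannot be improved, even for linear classes, public features, and a guarantee that holds only in expectation. For $d=0$, part (a) below gives the bound $3/2$ of \cite{pt}. Part (b) records that randomization is needed; see \cite{huang} for the sharp deterministic bound under squared error.

\begin{theorem}\label{thm:lower}
Let $\F$ be the class of affine functions on $\R^d$. Put $j=\lfloor d/2\rfloor+1$ and $N=2j$. There are features $x_1,\dots,x_N\in\R^d$ on which every label-truthful mechanism with ratio $\alpha$ in the maximum norm satisfies:
\begin{enumerate}
\item[(a)] $\displaystyle\alpha\ge2-\frac1{j+1}$;
\item[(b)] $\alpha\ge\sqrt N$, if the mechanism is deterministic.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{The design.} Let $a_i=1$ for $i\le j$ and $a_i=-1$ for $j<i\le N$. The hyperplane $W=\{v\in\R^N:\sum_i a_iv_i=0\}$ contains the all-ones vector. Complete that vector to a basis of $W$ with $w^1,\dots,w^{N-2}$. Since $N-2\le d$, we may put
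\[
x_i=(w^1_i,\dots,w^{N-2}_i,0,\dots,0)\in\R^d.
\]
The trace of $\F$ on these points is $W$. Multiplying the $i$th label and the $i$th prediction by $a_i$ changes no absolute error. We may therefore suppose that the feasible prediction vectors are those whose coordinates sum to zero.

Let $r(y)$ be the random residual vector of the mechanism at the label vector $y$. For $y\in L_s$ with $s\ge0$, the optimal maximum error is $s/N$. Hence
\begin{equation}\label{eq:basic}
\sum_i r_i(y)=s,\qquad \E\,\|r(y)\|_\infty\le\frac{\alpha s}{N}.
\end{equation}
Define
\[
k(y):=\#\{i:r_i(y)\ge1\},\qquad b(y):=\sum_i r_i(y)^-,\qquad
K_s:=\langle\E k\rangle_s,\qquad B_s:=\langle\E b\rangle_s.
\]
By \eqref{eq:basic}, all the functions averaged below are bounded on each layer, and $0\le B_s\le\alpha s$.

\medskip
\emph{Averaging the incentive constraints.} Let $s\ge1$ and $y\in L_s$. At the true profile $y-e_i$, agent $i$ must not gain by raising her label by one. Thus
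\begin{equation}\label{eq:ic}
\E\,|r_i(y-e_i)|\le\E\,|r_i(y)-1|.
\end{equation}
For real $t$, we have $|t-1|\le|t|+1-2\cdot\mathbf 1\{t\ge1\}$. Also, $\sum_i|r_i(y)|=s+2b(y)$ on $L_s$. Apply $\langle\cdot\rangle_s$ to \eqref{eq:ic}, use Lemma~\ref{lm:mean} on the left, and sum over $i$. This gives
\[
(s-1)+2B_{s-1}\le s+2B_s+N-2K_s,
\]
that is,
\begin{equation}\label{eq:count}
K_s\le\frac{N+1}2+B_s-B_{s-1}.
\end{equation}

\medskip
\emph{A pointwise bound.} Let $s>N$, and fix $y\in L_s$ and a realization $r$ of $r(y)$. The positive coordinates of $r$ sum to $s+b$, and those smaller than $1$ contribute at most $N$. Hence $1\le k\le N$ and
\[
\|r\|_\infty\ge\frac{s+b-N}{k}\ge\frac{s-N}{k}+\frac bN.
\]
Put $\lambda=1/(j(j+1))$. Since $k$ is an integer, $(k-j)(k-j-1)\ge0$, which is equivalent to $1/k\ge\lambda(N+1-k)$. Since $2j\le j(j+1)$, we also have $1/N\ge\lambda\ge\lambda(s-N)/s$. Therefore
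\[
\|r\|_\infty\ge\lambda(s-N)\Big(N+1-k+\frac bs\Big).
\]
Take expectations, apply $\langle\cdot\rangle_s$, and use \eqref{eq:basic} and \eqref{eq:count}. We obtain
\begin{equation}\label{eq:almost}
\frac\alpha N\ge\lambda\Big(1-\frac Ns\Big)\Big(\frac{N+1}2-\Delta_s\Big),
\qquad \Delta_s:=B_s-B_{s-1}-\frac{B_s}s.
\end{equation}

\medskip
\emph{Choice of the scale.} Put $\beta_s=B_s/s\in[0,\alpha]$. Then $\Delta_s=(s-1)(\beta_s-\beta_{s-1})$. If $\Delta_s\ge\varepsilon>0$ for all large $s$, the divergence of the harmonic series would make $\beta_s$ unbounded. Hence $\liminf_s\Delta_s\le0$, and \eqref{eq:almost} yields
\[
\alpha\ge\frac{\lambda N(N+1)}2=\frac{2j+1}{j+1}.
\]
This proves (a).

\medskip
\emph{Deterministic mechanisms.} In this case \eqref{eq:ic} can be squared. Put $C_s=\langle\sum_i r_i^2\rangle_s$. Averaging as before gives $C_{s-1}\le C_s-2s+N$, so that $C_s\ge s(s+1)-Ns$. On the other hand, \eqref{eq:basic} gives $C_s\le\alpha^2s^2/N$. Letting $s\to\infty$ proves (b).
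\end{proof}

Theorems~\ref{thm:main} and~\ref{thm:lower} together give the following result.

\begin{corollary}
The smallest ratio in the maximum norm that can be guaranteed for all admissible classes and all $n$ is exactly $2$. It remains $2$ if only label-truthfulness is required and only linear regression, in arbitrary dimension, is considered.
\end{corollary}

\section{Results for symmetric norms}\label{sec4}

In this section we determine the price of full truthfulness for other losses. Fix $n\ge3$ and a symmetric norm on $\R^n$. Let $\alpha^*(\|\cdot\|)$ be the infimum of those $\alpha$ for which every admissible class has a fully truthful $n$-agent mechanism with ratio $\alpha$.

\subsection{Upper Bounds}

\begin{theorem}\label{thm:upper}
For every admissible class, $\MM$ has ratio $2\varphi(n)$ in every symmetric norm, and ratio $n/2$ in the $\ell_1$ norm. Moreover,
\[
\E\,\|r(\MM(S),S)\|_2^2\le n\,\inf_{f\in\F}\|r(f,S)\|_2^2.
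\]
\end{theorem}

\begin{proof}
Let $g\in\F$, $r=r(g,S)$ and $R=R(S)$. By Lemmas~\ref{lm:norm} and~\ref{lm:prop}(a),
\[
\|r(\MM(S),S)\|\le2\varphi(n)R\le2\varphi(n)\|r\|_\infty\le2\varphi(n)\|r\|.
\]
Lemma~\ref{lm:prop}(d) gives $2R\le\|r\|_1$ and $2R^2\le\|r\|_2^2$. By Lemma~\ref{lm:prop}(c), the expected absolute loss is $nR\le\frac n2\|r\|_1$. Finally, the expected squared loss is
\[
\sum_i\big((y_i-f_S(x_i))^2+R^2\big)\le2nR^2\le n\|r\|_2^2.
\]
Taking the infimum over $g$ completes the proof.
\end{proof}

\subsection{Lower Bounds}

One feature suffices for the matching bounds. On $\X=\R$, consider the admissible classes
\[
\F_{\rm lin}=\{x\mapsto\beta x+c:\beta,c\in\R\},\qquad
\F_{01}=\{x\mapsto\beta x+c:\beta\in\{0,1\},\ c\in\R\}.
\]
An agent can dictate the slope by reporting a distant feature, and only a perturbation of the intercept can deter her. Exaggerated stakes also underlie lower bounds for strategyproof classification \cite{meir}.

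\begin{theorem}\label{thm:private}
Let $n\ge3$, and let $M$ be a fully truthful mechanism for $\F_{\rm lin}$ or $\F_{01}$ with ratio $\alpha$ in a symmetric norm. Then $\alpha\ge\varphi(n-2)/2$. For $\F_{01}$ and the $\ell_1$ norm, $\alpha\ge n/2$.
\end{theorem}

\begin{proof}
Let agent $1$ hold $(2,0)$, let agent $2$ hold $(2,2)$, and let the other $n-2$ agents hold $(0,0)$. Since $|f(2)|+|2-f(2)|\ge2$ for every $f$, one of the first two agents has cost at least $1$.

The maps $(x,y)\mapsto(x,x-y)$ and $f(x)\mapsto x-f(x)$ preserve both classes and all absolute errors. They exchange the first two examples and fix the others. After applying them to $M$ and renaming the agents if necessary, we may assume that agent $1$ has cost at least $1$.

Let agent $1$ instead report $(\Lambda,0)$, where $\Lambda\ge2$. Let $f(x)=\beta x+c$ be the random output. Its residual vector on the reported data is
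\[
r=(-\beta\Lambda-c,\ \ 2-2\beta-c,\ \ -c,\ \dots,\ -c).
\]
The zero function has residual vector $2e_2$, so $\E\|r\|\le2\alpha$. By Lemma~\ref{lm:norm},
\[
\Lambda|\beta|\le|r_1|+|r_3|\le2\|r\|,
\]
and hence $\E|\beta|\le4\alpha/\Lambda$. Truthfulness for agent $1$ gives $\E|2\beta+c|\ge1$. It follows that
\begin{equation}\label{eq:c}
\E|c|\ge1-\frac{8\alpha}{\Lambda}.
\end{equation}
The last $n-2$ coordinates give $\|r\|\ge\varphi(n-2)|c|$. Thus $2\alpha\ge\varphi(n-2)(1-8\alpha/\Lambda)$. Letting $\Lambda\to\infty$ proves the first assertion.

Now consider $\F_{01}$. If $\beta=0$, then $|r_1|+|r_2|=|c|+|2-c|\ge2$. If $\beta=1$, then $|r_1|+|r_2|=|\Lambda+c|+|c|\ge\Lambda\ge2$. In both cases $\|r\|_1\ge2+(n-2)|c|$. By \eqref{eq:c},
\[
2\alpha\ge2+(n-2)\Big(1-\frac{8\alpha}\Lambda\Big),
\]
and the right side tends to $n$ as $\Lambda\to\infty$.
\end{proof}

\begin{corollary}\label{cor:norms}
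For $n\ge3$ and every symmetric norm on $\R^n$,
\[
\frac{\varphi(n)}6\le\alpha^*(\|\cdot\|)\le2\varphi(n).
\]
Furthermore, $\alpha^*(\|\cdot\|_1)=n/2$.
\end{corollary}

\begin{proof}
Combine Theorems~\ref{thm:upper} and~\ref{thm:private} with $\varphi(n)\le\varphi(n-2)+2\le3\varphi(n-2)$.
\end{proof}

\begin{remark}
The optimal ratio is therefore $\Theta(n^{1/p})$ for $\ell_p$ norms and $\Theta(1/\eta^{-1}(1/n))$ for Orlicz norms. A sequence of symmetric norms admits a bounded ratio if and only if it is uniformly equivalent to the maximum norm. For the expected \emph{squared} loss, Jensen's inequality and Theorem~\ref{thm:private} give the lower bound $(n-2)/4$. So the factor $n$ in Theorem~\ref{thm:upper} also has the optimal order.
\end{remark}

\subsection{Necessity of the Intercept}

\begin{theorem}
For the class $\{x\mapsto\beta x:\beta\in\R\}$ and two agents, no fully truthful mechanism has a finite ratio in any symmetric norm.
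\end{theorem}

\begin{proof}
Suppose that $\alpha<\infty$ is such a ratio, and let the agents hold $(2,0)$ and $(2,2)$. As in Theorem~\ref{thm:private}, we may assume that the first agent has cost at least $1$. If she reports $(\Lambda,0)$, the optimum is at most $2$, so $\Lambda\,\E|\beta|\le2\alpha$. Her true cost is then $2\,\E|\beta|\le4\alpha/\Lambda$. This is less than $1$ for $\Lambda>4\alpha$, a contradiction.
\end{proof}

\section{Examples of Hypothesis Classes}\label{sec5}

Each class in Table~\ref{tab:classes} is closed under adding constants and has closed traces. Each is therefore admissible, and Theorems~\ref{thm:main} and~\ref{thm:upper} apply to it. For the networks we assume a fixed architecture, continuous activations, a free output bias, and a compact set of values for the other parameters. For affine and monotone functions, the fit $f_S$ is found by one linear program. Where exact fitting is too expensive, Theorem~\ref{thm:approx} bounds the gain from lying by the optimization error.

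\begin{table}[h]
\centering
\caption{Admissible classes and their traces on a finite set.}\label{tab:classes}
\begin{tabular}{@{}lll@{}}
\toprule
Class & Convex in general & Trace\\
\midrule
Affine functions & yes & a subspace\\
Coordinatewise monotone functions & yes & a polyhedral cone\\
Affine functions of at most $k$ features & no & a finite union of subspaces\\
Regression trees with at most $k$ leaves & no & a finite union of subspaces\\
Neural networks & no & the sum of a compact set and a line\\
\bottomrule
\end{tabular}
\end{table}

\section{Numerical Illustration}\label{sec6}

Take the class $\F_{\rm lin}$ and the examples $(0,0)$, $(1,2)$, $(2,0)$. The min--max fit is the constant $1$, and $R=1$.

If agent $2$ adds $t$ to her label, the fit becomes the constant $1+t/2$, and $R=|1+t/2|$. Her true error under the fit is $|1-t/2|$. Under $\MM$ her cost is $1+|t|/2$.

If agent $3$ adds $t$ to her label, the fit becomes $x\mapsto tx/2+1-t/4$, and $R=|1-t/4|$. Her true error under the fit is $|1+3t/4|$. Under $\MM$ her cost is $\max\{|1-t/4|,|1+3t/4|\}$.

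Table~\ref{tab:num} evaluates these formulas. Both agents can manipulate the plain fit, whereas under $\MM$ both do best at $t=0$.

\begin{table}[h]
\centering
\caption{True cost of an agent who adds $t$ to her label.}\label{tab:num}
\begin{tabular}{@{}rcccc@{}}
\toprule
& \multicolumn{2}{c}{Agent 2} & \multicolumn{2}{c}{Agent 3}\\
$t$ & min--max fit & $\MM$ & min--max fit & $\MM$\\
\midrule
$-2$ & 2.00 & 2.00 & 0.50 & 1.50\\
$-1$ & 1.50 & 1.50 & 0.25 & 1.25\\
$0$  & 1.00 & 1.00 & 1.00 & 1.00\\
$1$  & 0.50 & 1.50 & 1.75 & 1.75\\
$2$  & 0.00 & 2.00 & 2.50 & 2.50\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}\label{sec7}

With a free intercept, truthful regression needs neither convexity nor trusted features. Over all admissible classes, the optimal ratio of a fully truthful mechanism is $2$ for the maximum error and $n/2$ for the absolute loss. For any symmetric norm it is of order $\varphi(n)$. One mechanism attains all these bounds simultaneously.

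The incentive guarantee assumes that agents minimize expected absolute error, as in \cite{pt,fw}. Two questions are not settled here. For linear regression in a fixed dimension $d\ge1$, we only place the optimal maximum-error ratio between $2-1/(\lfloor d/2\rfloor+2)$ and $2$. Also, Theorem~\ref{thm:private} uses false features in an essential way. When features are public, we do not know whether the bounds of Theorem~\ref{thm:upper} can be improved for arbitrary classes and finite $p$.

\end{document}
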